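\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{proc}{Procedure}
\newtheorem{proper}{Property}

\title{\textbf{Local Sequential Correct Screening and\\ the Optimal Cost of Multiplicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sequential Correct Screening (SCS) of Toyoda and Uematsu (2025) turns $k$ arbitrarily dependent confidence sequences into a shrinking set that contains the top-$m$ parameters at all times with probability at least $1-\alpha$. It excludes ties at rank $m$ and divides $\alpha$ by $2m(k-m)$. We propose Local SCS, which has the same guarantee, allows ties, and corrects only for candidates near the selection boundary. At every input with nonempty intervals, it screens out each variable that any invariant rule of level below $\alpha/\kappa$ screens out, where $\kappa\asymp\log^2(k-m+1)+\log m$. No method achieves a factor of smaller order. For $m\le k/2$ the best factor is $(1/2+o(1))\log^2k$ and our method attains it, whereas the factor of SCS is at least $m(k-m)$. For Gaussian data we extend the comparison to methods that use all the raw observations. For $k$ equally spaced means in the unit interval, the recovery time falls from order $k^2\log k$ to order $k^2\log\log k$.
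\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst who monitors many treatments, regions or prediction models often wants a current shortlist for the best $m$ of $k$ candidates. This is a sequential form of \textit{ranking and selection} \citep{bechhofer,gupta}. The data may arrive at different times for different candidates and may be dependent in unknown ways. It is then natural to build the shortlist from one confidence sequence per candidate and nothing else.

\citet{tu} do this with \textit{Sequential Correct Screening} (SCS), which compares confidence bounds at the fixed level $\alpha/\{2m(k-m)\}$. Their main theorem assumes that there is no tie at rank $m$. It states that, with probability at least $1-\alpha$, the shortlist always contains the top $m$ and, for consistent bounds, eventually equals it. The theorem does not say how much more could have been screened out from the same bounds. That is the question we study.

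\subsection{Local screening and its optimality}

We introduce \textit{Local SCS} (LSCS), which strengthens that theorem in three ways.

First, LSCS gives the same conclusions with arbitrary ties (Theorem \ref{thm:valid}). It uses the confidence bounds to count the candidates near the selection boundary and corrects for that count.

Second, and this is our main result, LSCS is nearly uniformly most powerful. Take any rule that is computed from the bounds, is valid under arbitrary dependence, and does not depend on the labels or on the scale of the parameters. If its level is below $\alpha/\kappa_{km}$, then LSCS returns a subset of its output at every input with nonempty intervals (Theorem \ref{thm:dom}). Here $\kappa_{km}\asymp\log^2(k-m+1)+\log m$. We show that this order is optimal for all $k$ and $m$, and that the leading constant is optimal too when $m\le k/2$ (Theorem \ref{thm:lower}). The corresponding factor for SCS is at least $m(k-m)$.

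Third, we bound the screening time in terms of the number of parameters near rank $m$ (Theorem \ref{thm:time}). For Gaussian streams, we show that a method valid under arbitrary dependence gains at most a polylogarithmic factor in the level by using the raw data (Theorem \ref{thm:gauss}).

\subsection{Comparison to related works}\label{sec:related}

SCS builds on the LUCB algorithm of \citet{lucb}. A more careful union bound reduces its correction to order $k$, as in the LUCB++ algorithm of \citet{simulator}. By Theorem \ref{thm:lower}, running SCS at level $\alpha/k$ still loses a factor of at least $k/2$.

\citet{arnold}, \citet{kh} and \citet{kx} give anytime-valid inference on the best model, on ranks and on the top set, respectively. They score the candidates on common items and bet on score differences in a common filtration. This lets them benefit from correlation, but that structure is not available in our setting, and our optimality results do not cover methods that rely on it.

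The idea of correcting only for plausible competitors is well established for fixed samples. It appears in the two-step methods of \citet{fp} and \citet{rsw}, in locally simultaneous inference and the zoom correction \citep{lsi,zoom}, and in the locally minimax argmin test of \citet{kr}. We claim no novelty for this idea. Our contribution is a form of it that works for arbitrary confidence sequences and dominates a whole class of rules at the smallest possible cost. Table \ref{table} summarizes the settings.

\begin{table}[ht]
\centering\footnotesize
\caption{Settings of methods for inference on the identity of the best populations.}\label{table}
\begin{tabular}{lcccc}
\toprule
Method & Any $m$ & Anytime-valid & Marginal input suffices & Adaptive correction\\
\midrule
\citet{zoom} & -- & -- & \checkmark & \checkmark\\
\citet{kr} & -- & -- & -- & \checkmark\\
\citet{kh} & \checkmark & \checkmark & -- & --\\
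\citet{kx} & \checkmark & \checkmark & -- & \checkmark\\
\citet{tu} & \checkmark & \checkmark & \checkmark & --\\
\textbf{LSCS} & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

The closest precursor of our optimality theory concerns a single global null. \citet{vww} show that the function of \citet{simes} is the pointwise minimum of all symmetric ways of merging arbitrarily dependent p-values. The valid test of \citet{hommel} is therefore within a harmonic factor of all of them. In screening, the null hypothesis involves an unknown ordering, and this produces a second logarithm. Our construction also borrows the partitioning principle \citep{fs} and Simes-type lower bounds on the number of false hypotheses \citep{gs}.

\subsection{Organization}

Section \ref{sec:problem} states our two goals. Section \ref{sec:prelim} defines the counts from which Section \ref{sec:method} builds LSCS. The theorems are in Section \ref{sec:theory} and open questions in Section \ref{sec:conclusion}. The Supplementary Material contains the proofs.

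\section{Problem Statement}\label{sec:problem}

Fix $1\le m<k$ and $\alpha\in(0,1)$. Write $n=k-m+1$ and $H_s=\sum_{r=1}^s1/r$. For the analysis, label the unknown real parameters so that $\theta_1\ge\dots\ge\theta_k$. The target is the set of \textit{promising} indices, $\cS=\{i:\theta_i\ge\theta_m\}$.

As in \citet{tu}, we observe adapted bounds $L_{iT}(a),U_{iT}(a)\in[-\infty,\infty]$ such that, for all $i\in[k]$ and $a\in(0,1)$,
\begin{equation}\label{eq:cs}
\Pro\left(\exists T:L_{iT}(a)\ge\theta_i\right)\le a,\qquad
\Pro\left(\exists T:U_{iT}(a)\le\theta_i\right)\le a.
\end{equation}
Nothing is assumed about their joint law or the sampling scheme. We take the bounds to be \textit{nested}: $L_{iT}(a)$ is nondecreasing and $U_{iT}(a)$ is nonincreasing in $a$. Remark \ref{rem:nest} shows how to arrange this.

\subsection{First goal: Correct screening}

We want adapted sets $\hat\cS_T\subset[k]$, with $\hat\cS_0=[k]$, that meet the requirement of \citet{tu}.

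\begin{proper}\label{p1}
(i) $\hat\cS_T\subset\hat\cS_{T-1}$ for all $T$;
(ii) $\Pro(\forall T:\cS\subset\hat\cS_T)\ge1-\alpha$;
(iii) $\Pro(\hat\cS_T=\cS\text{ eventually})\ge1-\alpha$.
\end{proper}

\subsection{Second goal: Screening out as much as possible}

Let $J$ be a finite nonempty set of times. A \textit{record} on $J$ is a collection $x=(L_{it}(\cdot),U_{it}(\cdot))_{i\in[k],t\in J}$ of nested bounds. A \textit{rule} $\phi$ maps each record to a retained subset of $[k]$. Its \textit{level} is the supremum of $\Pro(\cS\not\subset\phi(x))$ over all parameter vectors, in any order, and all finitely supported laws of $x$ that satisfy \eqref{eq:cs} on $J$. Any method that derives Property \ref{p1}(ii) from \eqref{eq:cs} alone gives, at time $T$, a rule on $[T]$ of level at most $\alpha$.

A rule is \textit{invariant} if relabeling the candidates relabels its output, and if applying one increasing bijection of $\bbR$ to all the bounds leaves its output unchanged. Both \eqref{eq:cs} and $\cS$ respect these transformations. SCS is invariant, as is every symmetric rule that depends only on the order of the bounds at various levels and times.

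A record is \textit{$\beta$-coherent} if $\max_{t\in J}L_{it}(\beta)<\min_{t\in J}U_{it}(\beta)$ for every $i$.

\begin{proper}[Dominance with factor $\kappa\ge1$]\label{p2}
Let $\beta=\alpha/\kappa$. For every $T$, every nonempty $J\subset[T]$ and every invariant rule $\phi$ on $J$ of level less than $\beta$, we have $\hat\cS_T\subset\phi(x)$ whenever the observed record $x$ on $J$ is $\beta$-coherent.
\end{proper}

Property \ref{p2} is deterministic, so the competitor $\phi$ may be chosen after seeing the data. When $J$ is a single time, coherence only says that the intervals at that time are nonempty. When $J=[T]$, it says the same of their running intersections.

\section{Preliminaries}\label{sec:prelim}

An \textit{array} is a record at a single time, written $(L_i(\cdot),U_i(\cdot))_{i\in[k]}$. Fix an array and a base level $\beta\in(0,1)$. We call $(L_i(\beta),U_i(\beta))$ the \textit{pilot interval} of $i$. For $v\in\bbR$ and $u\le v$, define
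\[
N(u,v)=|\{h:U_h(\beta)>u,\ L_h(\beta)<v\}|,\qquad \cI(v)=\{i:L_i(\beta)\ge v\}.
\]
Thus $N(u,v)$ counts the pilot intervals that reach into $[u,v]$, and $\cI(v)$ collects those lying above $v$.

Let $\rho_i(v)$ be the largest $r\in[k]$ for which some integer $s\in[r,k]$ satisfies
\begin{equation}\label{eq:rho}
L_i(\beta r/s)<v\quad\text{and}\quad N\big(L_i(\beta r/s),v\big)\ge s,
\end{equation}
and let $\rho_i(v)=0$ if there is no such $r$. The level $\beta r/s$ is the $r$-th Simes threshold among $s$ hypotheses. Condition \eqref{eq:rho} permits the multiplicity $s$ only if $s$ pilot intervals are found between the corrected bound and $v$. Finally, set
\begin{align}
F(v)&=\max_{0\le r\le k}\big\{|\{i\in\cI(v):\rho_i(v)\le r\}|-r\big\},\label{eq:F}\\
R(v)&=\max\{m-F(v),\ N(v,v)\}.\label{eq:R}
\end{align}
The count $F(v)$ estimates from below how many parameters exceed $v$. The count $R(v)$ measures the room for promising parameters at or below $v$: either the unfilled top-$m$ places or a possible tie at $v$.

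\begin{rem}\label{rem:nest}
Only levels $a\ge\beta/k$ will be used. If the given bounds are not nested, replace $L_{iT}(a)$ by the maximum of $L_{iT}(2^{-q})$ over integers $q$ with $\beta/(4k)\le2^{-q}\le a/2$, and $U_{iT}(a)$ by the corresponding minimum. The new bounds are nested and satisfy \eqref{eq:cs} by a union bound. At levels $a\ge\beta/k$ they converge to $\theta_i$ in probability if the old ones do.
\end{rem}

\subsection{Example}

Theorems \ref{thm:valid} and \ref{thm:dom} apply to all the examples of \citet{tu}, including heavy-tailed means, quantiles and regression coefficients. For explicit rates we use the following stitched bound, in the style of \citet{howard}.

\begin{ex}\label{ex}
For each $i$, let $X_{i1},X_{i2},\dots$ be i.i.d.\ and $\sigma^2$-subGaussian with mean $\theta_i$. With $\ell=1+\lfloor\log_2T\rfloor$ and $\xi=\log\{\ell(\ell+1)/a\}$, put
\[
w_T(a)=\sqrt{2\xi+2\log(2+\xi)+1/2},\qquad b_T(a)=\sigma w_T(a)/\sqrt T.
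\]
Then $L_{iT}(a)=\bar X_{iT}-b_T(a)$ and $U_{iT}(a)=\bar X_{iT}+b_T(a)$ are nested and satisfy \eqref{eq:cs}; see Section \ref{sec:ex}.
\end{ex}

\section{Methodology}\label{sec:method}

\subsection{Local sequential correct screening}

For an array $x$, let
\begin{equation}\label{eq:Phi}
\Phi(x)=\big\{j:\text{ there is }v\in\bbR\text{ with }F(v)<m\text{ and }U_j(\beta/R(v))>v\big\}.
\end{equation}
Define
\[
\kappa_{km}=(\sqrt A+\sqrt B)^2,\qquad A=H_m+\sum_{s=1}^n\frac{H_s}{s},\qquad B=2H_n+H_m+1.
\]

\begin{proc}[LSCS]\label{proc}
Set $\beta=\alpha/\kappa_{km}$. At time $T$, form the running array $\bar x_T$ with $L_i(a)=\max_{t\le T}L_{it}(a)$ and $U_i(a)=\min_{t\le T}U_{it}(a)$. Report $\hat\cS_T=\Phi(\bar x_T)$.
\end{proc}

A variable survives if its upper bound, corrected for $R(v)$ candidates, passes some value $v$ that fewer than $m$ parameters appear to exceed. Only the $O(k^3)$ bounds at the levels $\beta r/s$ enter \eqref{eq:Phi}. It suffices to try these values of $v$ and one point in each interval they delimit. Hence $\hat\cS_T$ is adapted and can be computed in polynomial time.

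\subsection{Comparison to SCS}

SCS at level $a_0$ removes $j$ at time $T$ if $U_{jT}(a_0)$ is below the $m$-th largest $L_{iT}(a_0)$ among the survivors. \citet{tu} take $a_0=\alpha_{km}=\alpha/\{2m(k-m)\}$.

LSCS instead moves between the levels $\beta$ and $\beta/k$, depending on how crowded the boundary is. For $k=50$ and $m=3$ we have $\kappa_{km}\approx49$ and $2m(k-m)=282$, so SCS can still be faster on a crowded input. Corollary \ref{cor:scs} removes this possibility at a constant cost in the level.

\section{Statistical Theory}\label{sec:theory}

\subsection{Theory for correct screening}

\begin{con}\label{con}
For every $i$, both $L_{iT}(\beta/k)$ and $U_{iT}(\beta/k)$ converge in probability to $\theta_i$ as $T\to\infty$.
\end{con}

\begin{thm}\label{thm:valid}
For every parameter vector, with or without ties, LSCS satisfies the following.
\begin{enumerate}
\item[(a)] Property \ref{p1}(i) holds on every sample path.
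\item[(b)] Property \ref{p1}(ii) holds.
\item[(c)] Under Condition \ref{con}, almost surely $\hat\cS_T\subset\cS$ eventually, and Property \ref{p1}(iii) holds.
\end{enumerate}
\end{thm}

\subsection{Theory for dominance}

The next two theorems are our main result.

\begin{thm}\label{thm:dom}
LSCS has Property \ref{p2} with factor $\kappa_{km}$.
\end{thm}

The proof starts from a variable retained by LSCS. It builds a law satisfying \eqref{eq:cs} under which, with probability $\beta$, a transformed copy of the observed record appears and that variable is promising.

To state the converse, define
\[
\underline\kappa_{km}=H_{m+1}-1+\sum_{q,r\ge1,\ q+r\le n}\frac{q}{r(q+2r)^2}.
\]

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] Suppose that a method computed from the bounds has Property \ref{p1}(ii) under every law satisfying \eqref{eq:cs}, and has Property \ref{p2} with factor $\kappa$. Then $\kappa\ge\underline\kappa_{km}$.
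\item[(b)] Both $\underline\kappa_{km}$ and $\kappa_{km}$ lie within universal constant factors of $\log^2n+\log m$. Uniformly over $m\le k/2$, both equal $\frac12\log^2k+O(\log^{3/2}k)$.
\item[(c)] If SCS at level $a_0$ has Property \ref{p2} with factor $\kappa$, then $\kappa\ge\alpha/(2a_0)$. This bound is $m(k-m)$ for $a_0=\alpha_{km}$ and $k/2$ for $a_0=\alpha/k$.
\end{enumerate}
\end{thm}

We can also improve on SCS path by path at the same nominal level.

\begin{cor}\label{cor:scs}
Suppose that $2\le m\le k-2$, or that $k\ge4$ and $\theta_m>\theta_{m+1}$. Intersect the output of SCS at level $\alpha_{km}$ with that of LSCS run with $\alpha/8$ in place of $\alpha$. The resulting subsets of the SCS sets have Property \ref{p1}(i)--(ii), Property \ref{p1}(iii) under Condition \ref{con}, and Property \ref{p2} with factor $8\kappa_{km}$.
\end{cor}

\begin{rem}
If $\theta_m>\theta_{m+1}$ is assumed, as in \citet{tu}, one may replace \eqref{eq:R} by $R(v)=m-F(v)$. Theorems \ref{thm:valid}--\ref{thm:lower} then hold with all error probabilities, including the levels of competitors, taken only over such parameters. The proofs are the same: $g=1$ in the first, $g=0$ in the second, and the third uses a law with distinct parameters.
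\end{rem}

\subsection{Theory for the screening time}

Let $K(d)=|\{i:|\theta_i-\theta_m|\le d\}|$ be the number of parameters within $d$ of the boundary.

\begin{thm}\label{thm:time}
In Example \ref{ex}, with any dependence between the streams, let $T$ and $\Delta>0$ satisfy
\begin{equation}\label{eq:time}
4\,b_T\big(\beta/K(d)\big)\le d\quad\text{for all }d\ge\Delta.
\end{equation}
Then, with probability at least $1-\alpha$, $\hat\cS_T$ contains no $j$ with $\theta_j\le\theta_m-\Delta$.
\end{thm}

The following case uses the parameters of the simulation study of \citet{tu}.

\begin{cor}\label{cor:grid}
In Example \ref{ex}, fix $\alpha$ and $\sigma$, and let $\theta_i=1-i/k$. There is a constant $C$ such that, for all large $k$ and all $m<k$, each of the following holds with probability at least $1-2\alpha$.
\begin{enumerate}
\item[(a)] LSCS gives $\hat\cS_T=\cS$ for all $T\ge Ck^2\log\log k$.
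\item[(b)] SCS with the same bounds, at any given level $a_0\le\alpha/k$ (such as $\alpha_{km}$), retains $m+1$ at all times $T\le\sigma^2k^2\log k$.
\end{enumerate}
\end{cor}

Our last result allows competitors that use the raw data, know the Gaussian model, and need to be valid at only one sample size.

\begin{thm}\label{thm:gauss}
Fix $T$. Let $\tilde\cS$ be a measurable function of $(X_{it})_{i\in[k],t\le T}$ that is equivariant under relabeling the streams. Suppose that $\Pro(\cS\subset\tilde\cS)\ge1-\tilde\alpha$ for every parameter vector and every joint law under which each stream $i$ is i.i.d.\ $N(\theta_i,\sigma^2)$. Run LSCS with the bounds of Example \ref{ex}. Then, when the streams are independent and Gaussian, for every parameter vector and every $j$,
\[
\Pro\big(j\in\hat\cS_T,\ j\notin\tilde\cS\big)\le C\,\kappa_{km}\,\ell^2\,w_T(\beta/k)^5\,\frac{\tilde\alpha}{\alpha},
\]
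where $\ell=1+\lfloor\log_2T\rfloor$ and $C$ is universal.
\end{thm}

Since $w_T(\beta/k)^2=O(\log(k\ell/\alpha))$, the multiplier of $\tilde\alpha/\alpha$ is polylogarithmic in $k$, $T$ and $1/\alpha$, uniformly in the parameters.

\section{Conclusion}\label{sec:conclusion}

LSCS keeps the guarantee of SCS, allows ties, and dominates every invariant rule up to a factor of optimal order in the level. The leading constant is optimal when $m\le k/2$.

Three questions remain. First, when $k-m$ is so small that $\log^2n=O(\log m)$, we have the order of the best factor but not its constant. Second, our optimality is relative to methods valid under arbitrary dependence, and independence or a common filtration may allow more. Third, we have not studied adaptive sampling or numerical performance at moderate $k$.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

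\section{Proofs}

\subsection{Two lemmas}

\begin{lem}\label{lem:mono}
The function $F$ is nonincreasing. If the array $x'$ is narrower than $x$, meaning that $L_i'\ge L_i$ and $U_i'\le U_i$ for all $i$, then $\Phi(x')\subset\Phi(x)$.
\end{lem}

\begin{proof}
As $v$ increases, $\cI(v)$ shrinks and \eqref{eq:rho} becomes easier to satisfy, so $F(v)$ cannot increase. Narrowing the array enlarges $\cI(v)$ and cannot increase $N$ or $\rho_i$. Hence $F'\ge F$ and $R'\le R$. If $v$ witnesses $j\in\Phi(x')$, then $F(v)<m$ and $U_j(\beta/R(v))\ge U_j'(\beta/R'(v))>v$.
\end{proof}

\begin{lem}\label{lem:split}
Let $x$ be a $\beta$-coherent array and $j\in\Phi(x)$. Then there is $v$ such that
\[
f:=F(v)<m,\qquad L_j(\beta)<v<U_j(\beta/R(v)).
\]
Moreover, $\cI(v)$ splits into $f$ \emph{leaders} and $d\ge0$ \emph{movers} $i_1,\dots,i_d$, with levels $a_p\in[\beta/k,\beta]$ and integers $s_p\ge1$ such that
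\begin{equation}\label{eq:mover}
u_p:=L_{i_p}(a_p)<v,\qquad N(u_p,v)\ge s_p,\qquad a_ps_p\ge\beta p\qquad(p\in[d]).
\end{equation}
\end{lem}

We call the indices outside $\cI(v)$ \textit{anchors}. Note that $j$ is an anchor, and that $N(u,v)$ is the number of anchors $h$ with $U_h(\beta)>u$.

\begin{proof}
Take $v$ as in \eqref{eq:Phi}. If $v\le L_j(\beta)$, replace it by a point of the pilot interval of $j$. This point also satisfies \eqref{eq:Phi}, by Lemma \ref{lem:mono} and nestedness.

Clearly $0\le f\le|\cI(v)|$. Sort $\cI(v)$ by increasing $\rho_i(v)$. Let the first $f$ indices be the leaders and the others $i_1,\dots,i_d$. With $r=\rho_{i_p}(v)$, definition \eqref{eq:F} gives $f\ge f+p-r$, so $r\ge p$. Take $s_p$ from \eqref{eq:rho} and $a_p=\beta r/s_p$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:valid}}

\begin{proof}
Part (a) follows from Lemma \ref{lem:mono}, because the running arrays narrow over time.

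For (b), let $\cL_i(a)$ and $\cU_i(a)$ be the two events in \eqref{eq:cs}. They increase with $a$. Put
\[
\epsilon=\frac{\sqrt B}{\sqrt A+\sqrt B},\qquad\eta=1-\epsilon,\qquad s_i=|i-m|+1,\qquad t_i=\lceil\eta s_i\rceil,
\]
and let $\cG=\{i:\theta_i=\theta_m\}$ and $g=|\cG|$.

\textit{Step 1: a good event.} Let $Y_i$ and $Y_i'$ be the indicators of $\cL_i(\beta)\cup\cU_i(\beta)$ and of $\cL_i(\beta)$, and set
\[
W=\sum_{i\ge m}\frac{Y_i}{s_i}+\sum_{i<m}\frac{Y_i'}{s_i}+\sum_{i\in\cG}\frac{Y_i}{g}.
\]
Then $\E W\le\beta\{2H_n+(H_m-1)+2\}=\beta B$.

For $i\ge m$, let $r_i$ be the least $r\in[t_i]$ such that $\cL_i(\beta r/t_i)$ occurs, with $r_i=\infty$ if there is none. Since $\Pro(r_i\le r)\le\beta r/t_i$ for $r\le t_i$,
\[
\E\frac1{r_i}=\sum_{r=1}^{t_i-1}\frac{\Pro(r_i\le r)}{r(r+1)}+\frac{\Pro(r_i\le t_i)}{t_i}
\le\frac{\beta H_{t_i}}{t_i}\le\frac{\beta H_{s_i}}{\eta s_i}.
\]
Consider the following three events.
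\begin{itemize}
\item[(E1)] $W\le\epsilon$.
\item[(E2)] $\sum_{i\ge m}1/r_i<1$.
\item[(E3)] No $\cU_j(\beta/t_j)$ with $j<m$ occurs, and no $\cU_j(\beta/\lceil\eta g\rceil)$ with $j\in\cG$ occurs.
\end{itemize}
By Markov's inequality for the first two and a union bound for the third, the probability that any of them fails is at most
\[
\frac{\beta B}{\epsilon}+\frac\beta\eta\sum_{s=1}^n\frac{H_s}s+\frac{\beta H_m}{\eta}=\beta\left(\frac B\epsilon+\frac A\eta\right)=\alpha.
\]
Assume (E1)--(E3), fix $T$, and work with the array $\bar x_T$.

\textit{Step 2: a bound on $F$.} We claim that
\begin{equation}\label{eq:Fbound}
F(v)\le|\cI(v)\cap[m-1]|\quad\text{for all }v\ge\theta_m.
\end{equation}
Let $i\ge m$ belong to $\cI(v)$. Then $\cL_i(\beta)$ occurs, so $r_i\le t_i$. Suppose that $r_i\ge2$. By the minimality of $r_i$,
\[
u:=L_i\big(\beta(r_i-1)/t_i\big)<\theta_i\le v.
\]
By (E1), at most $\epsilon s_i$ of the $s_i$ indices $h\in\{m,\dots,i\}$ have $Y_h=1$. Each of the others satisfies $L_h(\beta)<\theta_h\le v$ and $U_h(\beta)>\theta_h>u$. Hence $N(u,v)\ge t_i$, and so $\rho_i(v)\ge r_i-1$. This inequality is trivial when $r_i=1$.

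By (E2), for each $r\ge0$ at most $r$ indices $i\ge m$ have $r_i\le r+1$. Thus at most $r$ indices $i\ge m$ in $\cI(v)$ have $\rho_i(v)\le r$, which proves \eqref{eq:Fbound}.

\textit{Step 3: promising indices survive.} Let $j\in\cS$ and $v=\theta_j$. By \eqref{eq:Fbound}, $F(v)<m$.

If $j\in\cG$, then (E1) gives $R(v)\ge N(v,v)\ge\lceil\eta g\rceil$. If $j\notin\cG$, then $j<m$. Every $i\in\cI(v)\cap\{j,\dots,m-1\}$ has $Y_i'=1$ and $s_i\le s_j$, so by (E1) there are at most $\epsilon s_j$ such indices. Then \eqref{eq:Fbound} yields $m-F(v)\ge m-(j-1)-\epsilon s_j=\eta s_j$, so $R(v)\ge t_j$.

In both cases (E3) and nestedness give $U_j(\beta/R(v))>v$. Hence $j\in\hat\cS_T$, which proves (b).

For (c), fix $j\notin\cS$ and $c\in(\theta_j,\theta_m)$. Condition \ref{con} gives almost sure convergence along a subsequence. So, almost surely, the running array eventually has $U_j(\beta/k)<c$ and $L_i(\beta/k)>c$ for all $i\le m$. For $v\le c$, every $i\le m$ then lies in $\cI(v)$ and has $\rho_i(v)=0$, so $F(v)\ge m$. For $v>c$ with $F(v)<m$, we have $U_j(\beta/R(v))\le U_j(\beta/k)<v$. Thus $j$ is removed. Together with (b), this proves (c).
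\end{proof}

\subsection{Proof of Theorem \ref{thm:dom}}

\begin{proof}
Let $x$ be a $\beta$-coherent record on $J\subset[T]$. Let $\bar x=(L_i,U_i)_i$ be the array of its maximal lower and minimal upper bounds over $J$. By Lemma \ref{lem:mono}, $\hat\cS_T\subset\Phi(\bar x)$. Suppose that $j\in\Phi(\bar x)$ and that $j\notin\phi(x)$ for an invariant rule $\phi$. We show that the level of $\phi$ is at least $\beta$.

Apply Lemma \ref{lem:split} to $\bar x$ and write $R=R(v)$. We place the movers and anchors at random into \textit{slots} $1,\dots,k-f$, where slot $l$ will have rank $f+l$. Since $N(\cdot,v)$ counts only anchors, $R\le k-f$ and $s_p+1\le k-f$ for every $p\in[d]$.

\textit{Step 1: spreading the movers.} Put $c_l=1-\mathbb I\{l\le R\}/R$. Let $\nu$ be the measure on $[k-f]\times(0,\beta]$ that equals $c_l$ times Lebesgue measure on $\{l\}\times(0,\beta]$. By \eqref{eq:mover}, the rectangle $Q_p=[s_p+1]\times(0,a_p]$ satisfies
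\[
\nu(Q_p)\ge s_pa_p\ge\beta p.
\]
As $\nu$ has no atoms, we can choose, for $p=1,\dots,d$ in turn, disjoint sets $D_p\subset Q_p$ with $\nu(D_p)=\beta$. Define
\[
\pi_{pl}=\nu\big(D_p\cap(\{l\}\times(0,\beta])\big)/\beta\quad(p\in[d]),\qquad\pi_{0l}=1-c_l.
\]
Each row of $(\pi_{pl})$ sums to one and each column to at most one, so rows can be added to make it doubly stochastic. By the Birkhoff--von Neumann theorem, a doubly stochastic matrix is a convex combination of permutation matrices. Hence there is a random injection $\tau:\{0,\dots,d\}\to[k-f]$ with $\Pro(\tau(p)=l)=\pi_{pl}$.

By construction, $\tau(0)$ is uniform on $[R]$ and $\tau(p)\le s_p+1$. The $D_p$ are disjoint, so for all $l$ and $a<\beta$,
\begin{equation}\label{eq:load}
\beta\sum_{p\in[d]:\,a_p<a}\Pro(\tau(p)=l)\le\nu(\{l\}\times(0,a])\le a.
\end{equation}

\textit{Step 2: filling the slots.} List the anchors by decreasing $U_h(\beta)$. Given $\tau$, put mover $i_p$ in slot $\tau(p)$, and fill the other slots with the anchors in list order. If $j$ lands after slot $\tau(0)$, \textit{lift} it to slot $\tau(0)$, and shift each anchor that it overtakes to the next slot not held by a mover. In either case $j$ ends in a slot $l\le R$. The arrangement has two properties.
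\begin{itemize}
\item[(P1)] An unlifted anchor placed before another anchor, lifted or not, also precedes it in the list.
\item[(P2)] An unlifted anchor in slot $l$ is among the first $l$ in the list.
\end{itemize}

\textit{Step 3: assigning values.} Let $g=R$ if $R>m-f$, in which case $g=N(v,v)$, and let $g=0$ otherwise. We find values $y_l\le v$ such that $y_l=v$ for $l\le g$, $v>y_{g+1}>y_{g+2}>\cdots$, and
\begin{equation}\label{eq:values}
\begin{cases}
L_h(\beta)<y_l<U_h(\beta)&\text{if slot $l$ holds an unlifted anchor $h$},\\
L_j(\beta)<y_l&\text{if slot $l$ holds the lifted $j$},\\
u_p<y_l&\text{if slot $l$ holds the mover $i_p$}.
\end{cases}
\end{equation}
Let $\bar y_l$ be the minimum of $v$ and of $U_h(\beta)$ over the unlifted anchors $h$ in slots $1,\dots,l$. It is nonincreasing in $l$, and it strictly exceeds the lower limit in \eqref{eq:values}. For an anchor $h$, lifted or not, this follows from (P1) and coherence, since $\bar y_l\ge\min\{v,U_h(\beta)\}>L_h(\beta)$. For a mover $i_p$ we have $l\le s_p+1$. By (P2), the unlifted anchors before it are among the first $s_p$ in the list, and these have $U_h(\beta)>u_p$ by \eqref{eq:mover}.

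For $l>g$ take $y_l=\bar y_l-l\delta$ with $\delta>0$ small enough. For $l\le g$ take $y_l=v$. This is allowed because, by (P2), an unlifted anchor in such a slot has $U_h(\beta)>v$. Finally, give the leaders distinct values inside their pilot intervals. These exceed $v$.

\textit{Step 4: the law.} Order the candidates by value, with the leaders first and then the slots. The pattern of ties does not depend on $\tau$. Fix $\theta_1'\ge\dots\ge\theta_k'$ with this pattern. For each $\tau$, choose an increasing bijection of $\bbR$ that maps the ordered values to $\theta'$. Apply it to $x$, relabel each candidate by its position, and call the result $x^\tau$.

The position of $j$ is promising under $\theta'$. Indeed, if $g=0$, it is at most $f+R=m$. If $g>0$, it lies in the tied block $\{f+1,\dots,f+g\}$, which contains $m$.

Now draw $x^\tau$ with probability $\beta$. Otherwise draw the record with $L_{it}\equiv\theta_i'-1$ and $U_{it}\equiv\theta_i'+1$. This law has finite support. We check \eqref{eq:cs} for $\theta'$. The case $a\ge\beta$ is immediate, so let $a<\beta$. The bounds of the leaders do not fail. Consider position $f+l$.

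By \eqref{eq:values}, its lower bound can fail only if slot $l$ holds a mover $i_p$ with $L_{i_p}(a)\ge y_l>L_{i_p}(a_p)$. This forces $a>a_p$, so the probability is at most $a$ by \eqref{eq:load}.

Movers have $U_{i_p}(a)>L_{i_p}(\beta)\ge v\ge y_l$. So the upper bound can fail only if slot $l$ holds the lifted $j$ and $U_j(a)\le y_l\le v<U_j(\beta/R)$. This forces $a>\beta/R$ and $\tau(0)=l$, so the probability is at most $\beta/R<a$.

Thus \eqref{eq:cs} holds. By invariance, $\phi(x^\tau)$ omits the position of $j$ for every $\tau$. Therefore the level of $\phi$ is at least $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
For (a), fix $0<\gamma<\alpha/\kappa$ and take $T=1$ and $J=\{1\}$. Write $L_i(0)=\inf_aL_i(a)$ and $U_i(0)=\sup_aU_i(a)$. Under \eqref{eq:cs}, $L_i(0)<\theta_i<U_i(0)$ almost surely.

\textit{Step 1: two families of invariant rules of level at most $\gamma$.} For $q,r\ge1$ with $s=q+r\le n$, let $\phi_{qr}$ remove $j$ when at least $m-1+r$ indices $i$ satisfy
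\begin{equation}\label{eq:rule}
L_i(\gamma r/s)\ge U_j(0)\quad\text{and}\quad|\{h:U_h(0)>L_i(0)\}|\le m-1+s.
\end{equation}
Almost surely the second set contains $[i]$, so $i\le m-1+s$. If a promising $j$ is removed, then at least $r$ of the $s$ indices $i\in\{m,\dots,m-1+s\}$ have $L_i(\gamma r/s)>\theta_j\ge\theta_i$. By Markov's inequality, this has probability at most $\gamma$.

For $s\in[m]$, let $\phi_s$ remove $j$ when all of the following hold:
\begin{itemize}
\item the intervals $(L_h(0),U_h(0))$, $h\ne j$, are pairwise disjoint;
\item at least $m-s$ indices $h\ne j$ have $L_h(0)\ge U_j(0)$;
\item at least $m$ indices $h\ne j$ have $L_h(0)\ge U_j(\gamma/(s+1))$.
\end{itemize}
Suppose that a promising $j$ is removed. The first condition gives $j\le m+1$, since otherwise the other indices $m$ and $m+1$ would be tied. The second gives $j\ge m+1-s$. The third gives $U_j(\gamma/(s+1))<\theta_m\le\theta_j$. A union bound over these $s+1$ indices shows that the level is at most $\gamma$.

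\textit{Step 2: arrays on which these rules err.} Let $\theta_i=-i$, and let $x_0$ be the array with $L_i\equiv\theta_i-1/3$ and $U_i\equiv\theta_i+1/3$.

For $q+r\le n$, obtain $x_{qr}$ from $x_0$ by changing the indices $i=m+q,\dots,m+q+r-1$ as follows: set $U_i\equiv1$, and set $L_i(a)=0$ for $a\ge\gamma r/(q+r)$. These $r$ indices and $1,\dots,m-1$ satisfy \eqref{eq:rule} with $j=m$. So $\phi_{qr}$ removes $m$ at $x_{qr}$.

For $s\in[m]$, obtain $x_s$ from $x_0$ by changing the index $j=m+1-s$ as follows: set $L_j\equiv-k-2$, and set $U_j(a)=-k-1$ for $a\ge\gamma/(s+1)$. Then $\phi_s$ removes $j$ at $x_s$.

All these arrays are nested and are coherent at every level. By Property \ref{p2}, the method removes a promising index at every $x_{qr}$ and every $x_s$.

\textit{Step 3: combining the errors.} Give $x_s$ the mass $\gamma/(s+1)$ and $x_{qr}$ the mass $\gamma q/\{r(q+2r)^2\}$. The total is $\gamma\underline\kappa_{km}$. If it exceeds one, scale the masses down to sum to one. Otherwise put the remainder on $x_0$. We check \eqref{eq:cs}.

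An index $j\le m$ fails only at $x_s$ with $s=m+1-j$, and only at levels $a\ge\gamma/(s+1)$, as required. Now take the index $m-1+l$ with $l\ge2$, and put $z_r=r/(l-1+r)$. Only its lower bound can fail. It fails at level $a$ in $x_{qr}$ only if $q<l\le q+r$ and $a\ge\gamma r/(q+r)\ge\gamma z_r$. For each $r$ there are at most $r$ such values of $q$, and each satisfies
\[
\frac{q}{(q+2r)^2}\le\frac{l-1}{(l+r-1)(l+r-2)}=z_r-z_{r-1}.
\]
The failure probability is thus at most $\gamma\sum_{r\ge1:\,\gamma z_r\le a}(z_r-z_{r-1})\le a$.

Property \ref{p1}(ii) now gives $\min\{1,\gamma\underline\kappa_{km}\}\le\alpha<1$. Letting $\gamma\uparrow\alpha/\kappa$ proves (a).

For (b), we have $\sum_{s\le n}H_s/s=\frac12(H_n^2+\sum_{s\le n}s^{-2})=\frac12\log^2n+O(\log n)$. Also $q/(q+2r)^2\ge(1-4r/q)/q$. Keeping only the terms with $r\le q\le n/2$, the double sum in $\underline\kappa_{km}$ is at least
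\[
\sum_{q\le n/2}\frac{H_q-4}{q}=\tfrac12\log^2n-O(\log n).
\]
It is also at least $1/9$ for every $n\ge2$. Hence $\underline\kappa_{km}\ge c(\log^2n+\log m)$ for a universal $c>0$. By (a) and Theorems \ref{thm:valid} and \ref{thm:dom}, $\underline\kappa_{km}\le\kappa_{km}$, and $\kappa_{km}\le2(A+B)=O(\log^2n+\log m)$.

If $m\le k/2$, then $\log n=\log k+O(1)$, $A=\frac12\log^2k+O(\log k)$ and $B=O(\log k)$. So $\kappa_{km}=A+B+2\sqrt{AB}=\frac12\log^2k+O(\log^{3/2}k)$, and the lower bound above matches it.

For (c), suppose that $\alpha/\kappa>2a_0$ and choose $\gamma\in(2a_0,\alpha/\kappa)$. At level $a_0$, the array $x_{qr}$ with $q=r=1$ has the same lower bounds as $x_0$, so SCS retains $m$. But $\phi_{qr}$ removes $m$, which contradicts Property \ref{p2}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:scs}}

\begin{proof}
If SCS removes $j\in\cS$, then $m$ lower bounds exceed the upper bound of $j$, and one of them has an index $i\ge m$. As $\theta_i\le\theta_j$, either $\cL_i(\alpha_{km})$ or $\cU_j(\alpha_{km})$ occurs. So SCS errs with probability at most $(n+|\cS|)\alpha_{km}$.

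If $2\le m\le k-2$, this is at most
\[
\alpha\left\{\frac1m+\frac1{2(k-m)}+\frac1{2m(k-m)}\right\}\le\frac{7\alpha}8.
\]
If $|\cS|=m$ and $k\ge4$, it is at most $\alpha(k+1)/\{2(k-1)\}\le5\alpha/6$. The claims now follow from Theorems \ref{thm:valid} and \ref{thm:dom} at level $\alpha/8$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:time} and Corollary \ref{cor:grid}}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Shift so that $\theta_m=0$. Write $z_i=\bar X_{iT}$, $b=b_T$ and $d_i=\max\{\Delta,|\theta_i|\}$. By Lemma \ref{lem:mono}, it suffices to treat the array at time $T$.

The index with the $q$-th smallest $|\theta_i|$ has $K(d_i)\ge q$. So \eqref{eq:cs} and \eqref{eq:time} show that
\[
|z_i-\theta_i|<b(\beta/K(d_i))\le d_i/4\quad\text{for all }i,
\]
except with probability at most $2\beta H_k\le\beta(A+B)\le\alpha$. Assume this event. Since $b(\beta)\le\Delta/4$, the pilot interval of $i$ lies within $d_i/2$ of $\theta_i$. Therefore
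\begin{equation}\label{eq:NK}
N(u,v)\le K(d)\quad\text{whenever }d\ge\Delta\text{ and }-d/2\le u\le v\le d/2.
\end{equation}

For $v\ge-\Delta/2$ put $D=\max\{\Delta,2v\}$. We claim that
\begin{equation}\label{eq:claim}
z_i\ge v+D/4\quad\Longrightarrow\quad i\in\cI(v)\text{ and }\rho_i(v)=0.
\end{equation}
The first conclusion holds because $b(\beta)\le D/4$. For the second, suppose that \eqref{eq:rho} holds, and put $u=L_i(\beta r/s)<v$ and $d=\max\{D,-2u\}$. By \eqref{eq:NK}, $s\le K(d)$, so $z_i-u=b(\beta r/s)\le d/4$. But if $d=D$, then $z_i-u>D/4$. If $d=-2u>D$, then $z_i-u\ge-\Delta/4+d/2>d/4$. Both cases are contradictions, which proves \eqref{eq:claim}.

Every $i\le m$ has $z_i>-\Delta/4$. So \eqref{eq:claim} gives $F(-\Delta/2)\ge m$, and $F(v)<m$ requires $v>-\Delta/2$. For such $v$, every $i$ with $\theta_i>D$ has $z_i>3D/4\ge v+D/4$. Hence $m-F(v)\le K(D)$ by \eqref{eq:claim}, and $R(v)\le K(D)$ by \eqref{eq:NK}. If $\theta_j\le-\Delta$, then
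\[
U_j(\beta/R(v))\le z_j+D/4<-3\Delta/4+D/4\le v.
\]
Thus no $v$ satisfies \eqref{eq:Phi} for $j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
For (a), take $\Delta=1/k$. For $d\ge\Delta$ we have $K(d)\le3kd$. Since $1/\beta=O(\log^2k)$, there is a constant $C'$ such that, for large $k$ and $T\le k^3$,
\[
w_T(\beta/K(d))^2\le C'(kd)^2\log\log k.
\]
So \eqref{eq:time} holds at $T=\lceil16C'\sigma^2k^2\log\log k\rceil$. Apply Theorems \ref{thm:valid} and \ref{thm:time}.

For (b), with probability at least $1-2\alpha$, neither $\cU_{m+1}(\alpha)$ nor any $\cL_i(a_0)$ occurs. On this event, removing $m+1$ at time $T$ requires
\[
\theta_{m+1}+b_T(a_0)-b_T(\alpha)<U_{m+1,T}(a_0)<\max_{i\ge m}L_{iT}(a_0)<\theta_m.
\]
For $T\le\sigma^2k^2\log k$, however, $w_T(a_0)\ge\sqrt{2\log k}$ and $w_T(\alpha)=O(\sqrt{\log\log k})$. Hence $b_T(a_0)-b_T(\alpha)\ge(\sqrt2-o(1))/k$, which exceeds $\theta_m-\theta_{m+1}$ for large $k$.
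\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\begin{proof}
Rescale to $Z_i=\sqrt T\bar X_{iT}/\sigma\sim N(\mu_i,1)$, where $\mu_i=\sqrt T\theta_i/\sigma$. Write $w=w_T$, $w_*=w(\beta/k)$ and $\delta=1/w_*$. Let $x(z)$ be the array with bounds $z_i\pm w(\cdot)$. By Lemma \ref{lem:mono}, $\hat\cS_T\subset\Phi(x(Z))$. The definition of $w$ gives $w\ge1$, $w_*^2\ge2\log(2k)$, and
\begin{equation}\label{eq:w}
e^{w(a)^2/2}\le3\ell^2w_*^2/a\quad\text{for }a\in[\beta/k,\beta].
\end{equation}
Below, $C$ denotes universal constants.

Partition $\bbR$ into half-open cells of length $\delta$. Fix a product of cells $D=D_1\times\dots\times D_k$ that contains a point $z$ with $j\in\Phi(x(z))$. Let $M$ be the largest distance from $\mu_i$ to $D_i$ over $i\in[k]$. We prove that
\begin{equation}\label{eq:cond}
\Pro(j\notin\tilde\cS\mid Z\in D)\le\Gamma\tilde\alpha,\qquad\Gamma=C(w_*+M)\ell^2w_*^4/\beta.
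\end{equation}
The theorem follows by averaging over such $D$, because $M\le\max_i|Z_i-\mu_i|$ on $\{Z\in D\}$ and $\E\max_i|Z_i-\mu_i|\le\sqrt{2\log(2k)}\le w_*$.

\textit{Step 1: alternative means.} Apply Lemma \ref{lem:split} to $x(z)$ and write $R=R(v)$. Consider the lattice $\{v,v-\delta,v-2\delta,\dots\}$. At most $G=3w_*^2$ of its points lie in $[v-w_*-\delta,v]$. We give each $i$ a mean $\mu_i'$ and a level $a(i)\in[\beta/k,\beta]$ such that
\begin{equation}\label{eq:close}
|y-\mu_i'|\le w(a(i))+2\delta\quad\text{for all }y\in D_i.
\end{equation}

A leader gets $\mu_i'=z_i$. An anchor gets the largest lattice point not exceeding $z_i+w(\beta)$, which is within $w(\beta)$ of $z_i$. Both get $a(i)=\beta$.

The movers are treated cell by cell. Let $p$ be the largest index for which $z_{i_p}$ lies in a given cell, so that the cell holds at most $p$ movers. By \eqref{eq:mover}, at least $s_p$ anchors have means in $(u_p-\delta,v]$, and $u_p\ge v-w_*$. Some lattice point in this range therefore carries at least $s_p/G$ anchors. Assign this point and the level $a_p$ to all movers in the cell. Then \eqref{eq:close} holds, since $z_{i_p}>v$ and $z_{i_p}-u_p=w(a_p)$.

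If $j$ is not yet promising under $\mu'$, we reassign it. In that case $\mu_j'<v$, because only $f<m$ means exceed $v$. It follows that $z_j\le\mu_j'<v<z_j+w(\beta/R)$. If $R=N(v,v)$, the point $v$ carries at least $R$ anchors. If $R=m-f$, the $R$ largest means of non-leaders are promising and lie in $(\mu_j',v]$. In either case, some lattice point in $(\mu_j',v]$ carries at least $R/G$ promising indices. Move $j$ there and set $a(j)=\beta/R$. Now $j$ is promising and \eqref{eq:close} still holds.

Call the indices with a common value of $\mu'$ a \textit{group}. A group that received movers at level $a_p$ still has at least $s_p/G$ members, since it gained a mover and lost at most $j$. For every group $\cG$ and every $y\in\bbR$, we obtain
\begin{equation}\label{eq:avg}
\frac1{|\cG|}\sum_{i\in\cG:\,y\in D_i}\frac1{a(i)}\le\frac{1+2G}\beta.
\end{equation}
Indeed, leaders and unmoved anchors contribute at most $1/\beta$. The movers in the cell of $y$ contribute at most $Gp/(s_pa_p)\le G/\beta$. A reassigned $j$ contributes at most $G/\beta$.

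\textit{Step 2: a density bound.} Let $\varphi$ be the standard normal density and $e_i$ the distance from $\mu_i$ to $D_i$. The cell $D_i$ contains an interval of length $\delta'=1/(w_*+e_i)$ within distance $e_i+\delta'$ of $\mu_i$. The conditional density $q_i$ of $Z_i$ given $Z_i\in D_i$ thus satisfies
\[
q_i\le\frac{\varphi(e_i)}{\delta'\varphi(e_i+\delta')}\le e^{3/2}(w_*+M).
\]
Let $Q_i$ be the law of stream $i$ given $Z_i\in D_i$, and let $P_u$ be the law of a Gaussian stream with rescaled mean $u$. By sufficiency of the sample mean, $dQ_i/dP_u=q_i(y)/\varphi(y-u)$, where $y$ is the rescaled sample mean.

For a group $\cG$ with mean $u$, put $\bar Q_u=|\cG|^{-1}\sum_{i\in\cG}Q_i$. We have $(w(a)+2\delta)^2/2\le w(a)^2/2+4$ for $a\ge\beta/k$. So \eqref{eq:w}, \eqref{eq:close} and \eqref{eq:avg} give $\bar Q_u\le\Gamma P_u$, where we may take $\Gamma>1$.

\textit{Step 3: a coupling.} Define a joint law as follows. With probability $1/\Gamma$, draw the streams from $Q_1\otimes\dots\otimes Q_k$ and permute them uniformly within each group. Otherwise draw them independently, taking a stream with mean $u$ from the probability measure $(P_u-\bar Q_u/\Gamma)/(1-1/\Gamma)$.

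Under this law, stream $i$ has the marginal $P_{\mu_i'}$, so $\tilde\cS$ errs with probability at most $\tilde\alpha$. By independence, $Q_1\otimes\dots\otimes Q_k$ is the true law given $Z\in D$. The permutation sends $j$ to an index that is promising under $\mu'$. Equivariance therefore gives $\Pro(j\notin\tilde\cS\mid Z\in D)/\Gamma\le\tilde\alpha$, which is \eqref{eq:cond}.
\end{proof}

\section{Justification of Example \ref{ex}}\label{sec:ex}

Let $S_t=\sum_{s\le t}(X_{is}-\theta_i)/\sigma$. For $\lambda,y>0$, Ville's inequality for the supermartingale $\exp(\lambda S_t-\lambda^2t/2)$ gives
\[
\Pro(\exists t:S_t\ge y/\lambda+\lambda t/2)\le e^{-y}.
\]
Fix $\ell$, and put $y=\xi+\log(2+\xi)$ and $Q=\lceil\sqrt y\rceil$. Since $y\le1+2\xi$, we have $Q\le2+\xi$. Split $[2^{\ell-1},2^\ell)$ into $Q$ intervals of equal length. On the interval with left endpoint $t_0$, use $\lambda=\sqrt{2y/t_0}$. For $t$ in that interval,
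\[
\frac{(y/\lambda+\lambda t/2)^2}{2t}=y+\frac{y(t-t_0)^2}{4tt_0}\le y+\frac14=\frac{w_t(a)^2}2.
\]
So the probability that $S_t\ge\sqrt t\,w_t(a)$ for some $t\in[2^{\ell-1},2^\ell)$ is at most $Qe^{-y}\le a/\{\ell(\ell+1)\}$. Summing over $\ell\ge1$ gives the first inequality in \eqref{eq:cs}. The second follows by applying the same argument to $-S_t$.

\end{document}
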